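# MINIMAX RATES AND THE SPARSE/DENSE BOUNDARY IN VARYING-COEFFICIENT ADDITIVE MODELS WITH ROBUSTLY CENTERED MEASUREMENT ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Existing robust theory for varying-coefficient additive models gives the parametric rate once each of $n$ subjects has $m\gtrsim n^{1/(2r)}$ visits, where $r$ is the smoothness. It assumes that the loss centers the sum of the subject's random trajectory and the measurement error. This study determines what remains true when the loss centers only the measurement error and the trajectory has mean zero. We consider random visit times, bounded $r$-smooth trajectories and covariates, Lipschitz error densities that may vary smoothly with time and covariates, and losses with a bounded piecewise polynomial score. Let $\nu$ be the order of the first derivative of the loss that jumps. If $\nu<2r$ and $m$ grows at least polynomially in $n$, the minimax squared error for the varying-coefficient functions is of order $n^{-1}+(m\log m)^{-2r(\nu+1)/(2r+1)}$. The classical boundary $n^{1/(2r)}$ survives if and only if $\nu\ge2r$. For $r\geq2$, it therefore fails for the check, Huber, Hampel, and Tukey losses. For the overall mean function, these conclusions hold even with independent and identically distributed errors.

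*Key words and phrases:* Functional data, incidental parameter, M-estimator, minimax lower bound, phase transition, varying-coefficient additive model.

## 1. Introduction

Repeated measurements contain two kinds of noise: a smooth trajectory belonging to the subject, and an error belonging to each measurement. More visits reduce only the second kind. For $n$ curves of smoothness $r$, each observed at $m$ random times with mean-zero errors, Cai and Yuan (2011) proved that the minimax squared error for the mean function is of order
$$
(nm)^{-2r/(2r+1)}+n^{-1}.\tag{1.1}
$$
Data may thus be called dense when $m\gtrsim n^{1/(2r)}$. Zhang and Wang (2016) developed this classification for local linear smoothers, and Mostafaiy and Dawood (2026) studied sparse and dense regimes for robust tests.

Hu, Huang and You (2021) extended the classification to M-estimation in the varying-coefficient additive model (VCAM) of Zhang and Wang (2015):
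$$
y_{ij}=\alpha_0(t_{ij})+\sum_{k=1}^p\alpha_k(t_{ij})\beta_k(x_{ijk})+U_i(t_{ij})+e_{ij},\qquad \mathrm EU_i(t)=0.\tag{1.2}
$$
Their bound, optimized over the number of knots, has the form (1.1) for the check, Huber, Hampel, and Tukey losses alike. Their Assumption A4 requires $\mathrm E\phi\{U(t)+e\}=0$, where $\phi=\rho'$ is the score of the loss $\rho$. This holds if $\phi$ is odd and $U(t)$ and $e$ are independent and symmetric. Without symmetry, it requires a coincidence between two unrelated distributions at every $t$.

When outliers come from the measuring device, the natural condition is $\mathrm E\phi(e)=0$. Each curve is then the robust center of its own measurements, and the target is the mean of those curves. We ask whether (1.1) extends to this setting.

The answer depends on the loss. Suppose that $\phi$ is bounded and piecewise polynomial, that $\rho^{(\nu)}$ is the first derivative of $\rho$ with a jump, that the error densities are Lipschitz, and that the curves are bounded and $r$-smooth. For $m$ at least a power of $n$, we show that every estimator incurs an additional worst-case error of order
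$$
\delta_m=(m\log m)^{-r(\nu+1)/(2r+1)}.\tag{1.3}
$$
For $\alpha_0$, this is true with independent and identically distributed (i.i.d.) errors. It is true for all components if the error law may vary smoothly with time and covariates. We also construct estimators that need no moment condition on the errors. They attain the minimax rate, including its logarithm, when $\nu<2r$, and they locate the boundary of the parametric regime for the $\alpha_k$ for every $\nu$.

The closest earlier work concerns quantile regression with subject-specific intercepts (Koenker (2004); Galvao, Gu and Volgushev (2020)). Arellano, Higgins and Weidner (2026) and Chiang and Wu (2026) analyze and correct the bias of the fixed-effects estimator, and Rosen (2012) and Khan and Tamer (2026) study identification in short panels. Here the incidental parameter is a whole function, the loss is general, and the lower bound applies to every estimator. To our knowledge, the rate (1.3) and the resulting boundaries are new.

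Several ideas are borrowed. Oscillating perturbations are standard in deconvolution (Fan (1991)), and zeros of characteristic functions are a known obstacle to identification from replicates (Kotlarski (1967); Evdokimov and White (2012)). Our estimator uses unbiased estimation of entire functions, as corrected-score methods do (Stefanski (1989); Wang, Stefanski and Zhu (2012)). Gaining a logarithm by estimating an approximation without bias goes back to Lepski, Nemirovski and Spokoiny (1999); see also Cai and Low (2011) and Han, Jiao and Mukherjee (2020). The main new ingredient is a parity argument showing that a smooth random curve hides the sign of an oscillation in the error density.

Section 2 gives the model and the estimators. Section 3 states the rates, Section 4 treats model identification, and Section 5 concludes. The assumptions and all proofs are in the Appendix.

## 2. Model and Estimation Method

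### 2.1. Model assumptions

Write
$$
g(t,\mathbf x)=\alpha_0(t)+\sum_{k=1}^p\alpha_k(t)\beta_k(x_k),\qquad Y_i(t)=g\{t,\mathbf X_i(t)\}+U_i(t).
$$
For $n$ i.i.d. subjects and $j=1,\dots,m$, we observe $t_{ij}\in[0,1]$, $\mathbf x_{ij}=\mathbf X_i(t_{ij})\in[0,1]^p$, and $y_{ij}=Y_i(t_{ij})+e_{ij}$. The components are normalized by $\int_0^1\alpha_k=1$ and $\int_0^1\beta_k=0$ for $k\ge1$.

The loss satisfies Assumption L of Appendix A. Its *order* is the least $\nu\geq1$ for which $\rho^{(\nu)}$ has a jump. The check loss has order 1, the Huber and Hampel losses have order 2, and Tukey's biweight has order 3. The score $u(1-u^2)^{\nu-1}\mathbf I_{|u|<1}$ gives any prescribed order $\nu$.

Let $\mathcal M$ be the class of models satisfying Assumptions A1–A5, with a fixed integer smoothness $r\ge1$ and a fixed bound $M$. In brief, the design densities are bounded below, the components and paths have $r$ derivatives, the $\beta_k$ stay away from zero in norm, and the errors have Lipschitz densities centered by $\rho$. Let $\mathcal M_0\subset\mathcal M$ contain the models whose error density does not depend on $(t,\mathbf x)$.

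**Remark 1.** We assume neither $\mathrm Ee=0$ nor $\mathrm E\phi\{U(t)+e\}=0$. Our results do not contradict those of Hu, Huang and You (2021). They show how far the centering assumption of that paper can be changed without losing its rate.

### 2.2. Three-step estimation method

Steps I and II construct a nearly unbiased estimate of $Y_i(t)$ from subject $i$ alone, and Step III pools the subjects. Fix $t$ and suppress $i$. Below, $c_0,c_1$ are small constants and $C_1$ is a large one, all depending only on $(M,p,r,\rho)$. Put
$$
L=c_0\log m,\qquad h=(mL)^{-1/(2r+1)},\qquad \omega=h^{-r},
$$
and let $I_d=[(1-d)t,(1-d)t+d]$. Let $W$ be a real even Schwartz function whose Fourier transform equals one near zero and vanishes outside $[-1,1]$. Set $\phi_\omega=\phi*\{\omega W(\omega\,\cdot)\}$.

Split the visits by index into a fixed number of groups, each of size $m_0\asymp m$. Within a group we use two kinds of weights $w_l$.

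- *Averaging weights* are equal on the $\lceil m_0/\omega\rceil$ visits nearest to $t$, vanish elsewhere, and sum to one.
- *Interpolation weights* use the least $d\le1$ of the form $2^j/m_0$, $j\geq0$, for which each of the $2r$ equal parts of $I_d$ contains a visit. Take the earliest visit in each odd-numbered part, with the Lagrange weights for evaluation at $t$. If no such $d$ exists, use zero weights and put $d=1$.

**Step I: Initial local M-estimators**

Let $\mathbf p(t')=\{1,(t'-t)/h,\dots,((t'-t)/h)^{r-1}\}^\top\mathbf I_{t'\in I_h}$. From the first group, compute
$$
\tilde b\in\arg\min_{|b|\le C_1}\sum_{t_l\in I_h}\rho\{y_l-\mathbf p(t_l)^\top b\},\qquad \tilde\theta=\mathbf p(t)^\top\tilde b,
$$
and let $\hat\Gamma$ be $(m_0h)^{-1}\sum_l\mathbf p(t_l)\mathbf p(t_l)^\top$ with its eigenvalues clipped to $[1/C_1,C_1]$. From the second group, with averaging weights, let $\hat\varpi$ be $\sum_lw_l\phi_\omega'(y_l-\tilde\theta)$ clipped to the same interval. Define
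$$
v(t',y)=(\hat\varpi h)^{-1}\,\mathbf p(t)^\top\hat\Gamma^{-1}\mathbf p(t')\,\phi\{y-\mathbf p(t')^\top\tilde b\}.
$$

**Step II: Bias-corrected responses**

For variables $a_0,\dots,a_\nu$, run the recursion
$$
z_0=0,\qquad z_{l+1}=z_l+\frac1{\hat\varpi}\sum_{j=0}^{\nu}\frac{a_j(-z_l)^j}{j!}\tag{2.1}
$$
for $J=3r\nu$ steps. Then $z_J$ is a polynomial in $(a_0,\dots,a_\nu)$ with bounded coefficients and degree at most some $d_0=d_0(r,\nu)$.

In each of $d_0$ new groups, form
$$
\hat a_j(\theta)=\sum_lw_l\phi_\omega^{(j)}(y_l-\theta),
$$
using interpolation weights for $j<\nu$ and averaging weights for $j=\nu$. In each monomial of $z_J$, replace the factors by these estimates, taking different factors from different groups. Call the result $G(\theta)$, and put $H(\theta)=\theta+G(\theta)$.

Draw $N_0$ from the Poisson law with mean $\lambda=m_0/2$, and evaluate $v/\lambda$ at $N_0$ visits of a new group. Let $E_l$ be the $l$th elementary symmetric polynomial of these values, with $E_0=1$. The corrected response is
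$$
V(t)=\sum_{l=0}^{N_0}H^{(l)}(\tilde\theta)E_l,\tag{2.2}
$$
with $V(t)=0$ if $N_0>m_0$. Finally, apply interpolation weights to the covariates of one more group and project onto $[0,1]^p$. This gives $\hat{\mathbf X}(t)$.

**Step III: Estimators of the component functions**

Let $K=\lfloor c_1\min(n^{1/2},m^r)\rfloor$. Regress $V_i(t)$ on $\hat{\mathbf X}_i(t)$ by least squares over additive step functions with $K$ equal bins per coordinate, and call the fit $\hat g(t,\cdot)$. Set it to zero if the empirical Gram matrix, in a Lebesgue-orthonormal basis, has an eigenvalue below $1/C_1$.

Let $\Pi_{k,d}$ project $L_2[0,1]^p$ onto the mean-zero piecewise polynomials in $x_k$ of degree below $r$ on $d$ equal intervals. With $d_1$ a large constant and $d_2=\lceil n^{1/(2r+1)}\rceil$, put $\hat g_k(t)=\Pi_{k,d_1}\hat g(t,\cdot)$ and $\bar g_k=\int_0^1\hat g_k(t)\,\mathrm dt$. The estimators are
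$$
\hat\alpha_0(t)=\int\hat g(t,\mathbf x)\,\mathrm d\mathbf x,\qquad
\hat\alpha_k(t)=\frac{\langle\hat g_k(t),\bar g_k\rangle}{\|\bar g_k\|_{L_2}^2},\qquad
\hat\beta_k=\int_0^1\Pi_{k,d_2}\hat g(t,\cdot)\,\mathrm dt,
$$
where the ratio is clipped to $[-M,M]$ and $0/0=0$. If $n$ or $m$ is below a fixed constant, all estimators are set to zero.

## 3. Asymptotic Results

For a component $\xi\in\{\alpha_0,\dots,\alpha_p,\beta_1,\dots,\beta_p\}$, define
$$
\mathcal R(\xi)=\inf_{\hat\xi}\sup_{\mathcal M}\mathrm E\|\hat\xi-\xi\|_{L_2}^2,
$$
and define $\mathcal R_0(\xi)$ in the same way over $\mathcal M_0$. Throughout, $M\ge M_0$ for a sufficiently large constant $M_0=M_0(p,r,\rho)$.

### 3.1. Lower and upper bounds

Theorem 1 gives the limit on all estimators.

**Theorem 1.** *Suppose that Assumption L holds, and fix $\epsilon>0$. There is $c>0$ such that, for all large $n$ and all $m\ge n^\epsilon$,*
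$$
\mathcal R(\alpha_k)\ge c\{n^{-1}+(nm)^{-2r/(2r+1)}+\delta_m^2\},\qquad 0\le k\le p,
$$
$$
\mathcal R(\beta_k)\ge c\{n^{-2r/(2r+1)}+\delta_m^2\},\qquad 1\le k\le p.
$$
*The first bound also holds for $\mathcal R_0(\alpha_0)$.*

**Remark 2.** The error densities in the proof are bounded by twice a normal density, so heavy tails do not cause the term $\delta_m^2$. The two densities differ in the sign of a small oscillation placed at a kink of the loss. That sign moves the center by order $\delta_m$, but the random trajectories make it almost invisible.

Theorem 2 gives the rates of the proposed estimators.

**Theorem 2.** *Under Assumptions L and A1–A5, for all $n,m\ge2$, the estimators of Section 2.2 satisfy*
$$
\mathrm E\|\hat\alpha_k-\alpha_k\|_{L_2}^2\le C\{n^{-1}+\delta_m^2+m^{-2r}\},\qquad 0\le k\le p,
$$
$$
\mathrm E\|\hat\beta_k-\beta_k\|_{L_2}^2\le C\{n^{-2r/(2r+1)}+\delta_m^2+m^{-2r}\},\qquad 1\le k\le p,
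$$
*where $C$ depends only on $(M,p,r,\rho)$.*

If $\nu<2r$, then $m^{-r}=O(\delta_m)$, and the two theorems match.

**Corollary 1.** *Under Assumption L, if $\nu<2r$ and $m\ge n^\epsilon$ for a fixed $\epsilon>0$, then*
$$
\mathcal R_0(\alpha_0)\asymp\mathcal R(\alpha_k)\asymp n^{-1}+\delta_m^2,\qquad
\mathcal R(\beta_k)\asymp n^{-2r/(2r+1)}+\delta_m^2 .
$$

**Remark 3.** The term $n^{-2r/(2r+1)}$ is unrelated to the loss. It appears because $\mathcal M$ allows time-invariant covariates, for which $\beta_k$ is seen at only $n$ points.

### 3.2. The boundary of the dense regime

**Corollary 2.** *Under Assumption L, for any sequence $m=m_n$ and $0\le k\le p$, we have $\mathcal R(\alpha_k)=O(n^{-1})$ if and only if*
$$
m\gtrsim
\begin{cases}
n^{(2r+1)/\{2r(\nu+1)\}}/\log n,&\nu<2r,\\
n^{1/(2r)},&\nu\ge2r.
\end{cases}
$$
*If $m=n^{o(1)}$, no component has minimax risk $O(n^{-c})$ for any $c>0$. Both statements also hold for $\mathcal R_0(\alpha_0)$.*

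For twice differentiable curves, the results are as follows.

| Loss | $\nu$ | Minimax risk of $\alpha_k$ for $m\ge n^\epsilon$ | Visits needed for risk $O(n^{-1})$ |
|---|---|---|---|
| Check | 1 | $n^{-1}+(m\log m)^{-8/5}$ | $n^{5/8}/\log n$ |
| Huber, Hampel | 2 | $n^{-1}+(m\log m)^{-12/5}$ | $n^{5/12}/\log n$ |
| Tukey | 3 | $n^{-1}+(m\log m)^{-16/5}$ | $n^{5/16}/\log n$ |
| Smoother losses | $\ge4$ | $O(n^{-1}+m^{-4})$ | $n^{1/4}$ |

## 4. Limits of Model Identification

A product term in (1.2) is additive if $\alpha_k$ is constant, and is a varying-coefficient term if $\beta_k$ is linear. Hu, Huang and You (2021) detect these cases by penalization. Theorem 3 bounds the resolution of any such procedure under our centering.

**Theorem 3.** *Under the conditions of Theorem 1, there are $c>0$ and two sequences of models in $\mathcal M$ with the following properties.*

*(i) In the first, every $\alpha_k$ is constant and every $\beta_k$ is linear.*

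*(ii) In the second, for every $k\ge1$, the $L_2$ distances from $\alpha_k$ to the constants and from $\beta_k$ to the linear functions are at least $c\delta_m$.*

*(iii) For every test between the two, the sum of the error probabilities tends to one.*

Conversely, by Theorem 2 and Markov's inequality, thresholding $\|\hat\alpha_k-1\|_{L_2}$ consistently detects departures from additivity that are of larger order than $n^{-1/2}+\delta_m+m^{-r}$.

## 5. Conclusion

When a robust loss centers the measurement errors, its smoothness helps to determine how many visits make the data dense. For Lipschitz error densities and the losses considered here, the boundary $n^{1/(2r)}$ is retained exactly when the first $2r-1$ derivatives of the loss are continuous.

We have not determined the exact risk for $m=n^{o(1)}$, or below the boundary when $\nu\ge2r$. The estimators use known smoothness and class constants. They are designed to establish the rates, and we make no claim about their finite-sample performance.

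## Appendix

### A. Assumptions

- Assumption on the loss.

**(L)** The function $\rho$ is Lipschitz, and $\phi=\rho'$ is a bounded piecewise polynomial with finitely many knots. Moreover, $u\phi(u)\ge0$, and $\phi$ does not vanish almost everywhere on either half-line.

- Assumptions on the model.

**(A1)** The times are i.i.d., independent of $(\mathbf X,U)$, with a density $f_T$ between $1/M$ and $M$. The paths of $\mathbf X$ have $C^r$ norm at most $M$. For each $t$, $\mathbf X(t)$ has a density at least $1/M$ on $[0,1]^p$.

**(A2)** All components have $C^r$ norm at most $M$, and $\|\beta_k\|_{L_2}\ge1/M$.

**(A3)** The process $U$ is independent of $\mathbf X$ and has $C^r$ paths, with $\mathrm EU(t)=0$ and $|U(t)|\le M$. For $q=24r^2\nu$, all $t$, and $j\le r$, we have $\mathrm E|U^{(j)}(t)|^q\le M^q$.

**(A4)** Given the paths and times, the errors are independent with densities $f(\cdot\mid t_{ij},\mathbf x_{ij})$. The map $(t,\mathbf x)\mapsto f(\cdot\mid t,\mathbf x)\in L_1(\mathbb R)$ is $C^r$. Each of its partial derivatives of order $0,\dots,r$ is a function on $\mathbb R$ with $L_1$ norm and Lipschitz constant at most $M$.

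**(A5)** For all $u,t,\mathbf x$, we have $\mathrm E\{\rho(e+u)-\rho(e)\mid t,\mathbf x\}\ge M^{-1}\min(u^2,1)$.

**Remark 4.** For i.i.d. errors, A4 says only that the density is Lipschitz, which allows Cauchy errors and normal mixtures. Put $\Psi(u\mid t,\mathbf x)=\mathrm E\{\phi(e+u)\mid t,\mathbf x\}$. Then A5 gives $\Psi(0\mid t,\mathbf x)=0$ and $\Psi'(0\mid t,\mathbf x)\ge2/M$. Its global form identifies the center when $\rho$ is not convex.

In the proofs, $\kappa=\nu+1$, $m$ is large, and $c,C$ are positive constants that do not depend on $n$ or $m$. By Assumption L, the distributional derivatives $\phi',\dots,\phi^{(\nu)}$ are finite signed measures.

### B. Proofs of Theorems 1 and 3

Throughout this section, the times are uniform, and $\mathbf X$ is constant in time and uniform on $[0,1]^p$. Let $g_-=\sum_k(x_k-1/2)$. Let $g_+$ be either
$$
g_-+\varrho\qquad\text{or}\qquad\varrho+\sum_{k=1}^p(1+\varrho\cos2\pi t)(x_k-1/2+\varrho\cos2\pi x_k).\tag{B.1}
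$$

**Proposition 1.** *For each $\gamma>0$, there is $c>0$ such that the following holds with $\varrho=c\delta_m$ and $m$ large. There are models in $\mathcal M$ with regression functions $g_+$ and $g_-$ for which the laws of one subject's data are within total variation distance $m^{-\gamma}$. For the first choice in (B.1), both models belong to $\mathcal M_0$.*

Fix an even Schwartz probability density $\pi_1$ whose Fourier transform vanishes outside $[-1,1]$. Put $\pi_\Omega(u)=\Omega\pi_1(\Omega u)$.

**Lemma 1.** *Let $\mathcal N$ be a normal density on $\mathbb R^d$ with precision matrix $Q$. Suppose that $|\xi^\top b|\ge2\Omega$ and $\tau=b^\top Qb\le\Omega^2$. Then, for an absolute constant $C$,*
$$
\int\left|\int\pi_\Omega(u)e^{\mathrm i\xi^\top(y-ub)}\mathcal N(y-ub)\,\mathrm du\right|\mathrm dy\le Ce^{-\Omega^2/(16\tau)}.
$$

*Proof.* Remove the factor $e^{\mathrm i\xi^\top y}$, standardize $\mathcal N$, and rotate $b$ onto the first axis. The other coordinates integrate to one. What remains is $\|(\pi_{\Omega'}e^{\mathrm i\xi'\cdot})*\varphi\|_{L_1}$, where $\varphi$ is the standard normal density, $\Omega'=\Omega/\sqrt\tau\ge1$, and $|\xi'|\ge2\Omega'$.

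The Fourier transform of the first factor vanishes on $(-\Omega',\Omega')$. We may therefore replace $\varphi$ by $\varphi_1$, where $\hat\varphi_1(z)=e^{-z^2/2}\{1-\chi_0(z/\Omega')\}$ and $\chi_0$ is smooth, supported in $[-1,1]$, and equal to one on $[-1/2,1/2]$. Young's inequality bounds the norm by
$$
\|\varphi_1\|_{L_1}\le C(\|\hat\varphi_1\|_{L_2}+\|\hat\varphi_1'\|_{L_2})\le Ce^{-\Omega'^2/16}.\qquad\square
$$

*Proof of Proposition 1.* Let the integer $N$ and then $A\geq\kappa$ be large constants, chosen at the end. In this proof only, put
$$
h=(m\log m)^{-1/(2r+1)},\qquad s=mh,\qquad\Omega=Ah^{-r},\qquad\omega=4N\Omega .
$$
Then $\Omega^2/s=A^2\log m$, $s\ge m^{1/2}$, and $\omega^{-\kappa}=(4NA)^{-\kappa}\delta_m$.

*Part 1: The error densities.* We have
$$
\int\phi(v)\varphi(v-u)\,\mathrm dv=\varphi(u)\int\phi(v)e^{-v^2/2+uv}\,\mathrm dv .
$$
By Assumption L, the last integral has a positive derivative in $u$ and takes both signs. Let $f_0$ be the normal density with unit variance and mean at its unique zero. Then $\Psi_0(u)=\int\phi(v+u)f_0(v)\,\mathrm dv$ has the sign of $u$, and $\Psi_0'(0)>0$. Hence $f_0$ satisfies A5 for large $M_0$.

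Let $u_0$ be a jump point of $\phi^{(\nu-1)}$, and set $u_1=u_0+(\nu-1)\pi/(2\omega)$. Define
$$
\Delta(u)=\omega^{-1}\sin\{\omega(u-u_1)\}e^{-s(u-u_1)^2/2},\qquad f_a=f_0+a\Delta,\quad|a|\le1 .
$$
Since $\int\Delta=0$ and $|\Delta|\le Cf_0/\omega$, each $f_a$ is a density. Also, $\|\Delta'\|_\infty\le2$ and $\|\Delta^{(l)}\|_\infty+\|\Delta^{(l)}\|_{L_1}\le C_l\omega^{l-1}$.

Put $\chi^2=\int\Delta^2/f_0\le C\omega^{-2}s^{-1/2}$. Because $\omega^2\ge s\log m$ and $mh^3\ge1/\log m$, we have $m\chi^2\le C(\log m)^{-1/2}$. Thus, for large $m$,
$$
m\chi^2\le1,\qquad 6s\chi^2\le m^{-1/4}.\tag{B.2}
$$

*Part 2: The displacement of the center.* Near $u_0$, write
$$
\phi(u)=P_0(u)+\sum_{j\ge\nu-1}\gamma_j(u-u_0)_+^j,
$$
where $P_0$ is a polynomial, the sum is finite, and $\gamma_{\nu-1}\ne0$. Using this formula on the whole line changes $\int\phi\Delta$ by $O(e^{-cs})$. The Fourier transform of the normal density gives $\int P_0\Delta=O(e^{-\omega^2/(4s)})=o(\omega^{-\kappa})$.

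For $F(u)=(u-u_0)^je^{-s(u-u_1)^2/2}$, the derivatives of order below $j$ vanish at $u_0$, and $F^{(j)}(u_0)=j!+o(1)$. Moreover, $|F^{(j+1)}(u_0)|+\|F^{(j+2)}\|_{L_1}=O(\sqrt s)=o(\omega)$. Integrating by parts $j+2$ times gives
$$
\int_{u_0}^\infty F(u)e^{\mathrm i\omega(u-u_1)}\,\mathrm du=(\mathrm i/\omega)^{j+1}\,\mathrm i^{-(\nu-1)}\{j!+o(1)\}.
$$
Taking imaginary parts, we obtain
$$
\omega^\kappa\int\phi\Delta\longrightarrow c_*:=(\nu-1)!\,\gamma_{\nu-1}\ne0 .
$$

Let $\Psi_\Delta(u)=\int\phi(v+u)\Delta(v)\,\mathrm dv$. Since $\phi'$ is a finite measure, $\|\Psi_\Delta^{(l)}\|_\infty\le C_l\omega^{l-2}$ for $l\ge1$. Therefore
$$
\omega^\kappa\{\Psi_0(-\omega^{-\kappa}z)+a\Psi_\Delta(-\omega^{-\kappa}z)\}\longrightarrow c_*a-\Psi_0'(0)z,
$$
together with all derivatives in $(a,z)$, uniformly on compact sets. By the implicit function theorem, there is a smooth $\mu(a)$ such that
$$
\int\phi\{v-\mu(a)\}f_a(v)\,\mathrm dv=0,\qquad
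\omega^\kappa\mu(a)\to c_*a/\Psi_0'(0)\quad\text{in }C^r[-1,1].
$$
If $\varrho$ is a small enough multiple of $\omega^{-\kappa}$, the equation $\mu(a)-\mu(-a)=g_+-g_-$ thus has a solution $a=a(t,\mathbf x)$ with $C^r$ norm at most one. It is constant for the first choice in (B.1).

In model $\pm$, use the error density $f_{\pm a}\{\cdot+\mu(\pm a)\}$. The function $\bar g=g_\pm-\mu(\pm a)$ is common to the two models, and
$$
y_j-\bar g(t_j,\mathbf x)=U(t_j)+e_j',\qquad e_j'\sim f_0\pm a(t_j,\mathbf x)\Delta.\tag{B.3}
$$

We check A4 and A5 with bounds that do not depend on $N$ or $A$. When the error density is differentiated in $(t,\mathbf x)$, each additional derivative of $\Delta$ costs a factor $O(\omega)$ and comes with a derivative of $\mu$, which is $O(\omega^{-2})$. This gives A4. The expected score vanishes at zero, and its derivative converges uniformly to $\Psi_0'$, which gives A5 for small $|u|$. For the remaining $u$, note that $\mu\to0$, $\rho$ is Lipschitz, and
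$$
\sup_u\Big|\int\rho(v+u)\Delta(v)\,\mathrm dv\Big|\le\|\phi\|_\infty\int|v-u_1||\Delta(v)|\,\mathrm dv\to0 .
$$
The left side of A5 therefore converges uniformly to its value under $f_0$.

*Part 3: The trajectories.* Take a smooth $\psi\ge0$ supported in $(-1,1)$ with $\sum_{l\in\mathbb Z}\psi(\cdot-l)=1$. Put $\psi_l(t)=\psi(t/h-l)$, and in both models let
$$
U(t)=\sum_l\eta_l\psi_l(t),\qquad \eta_l\text{ i.i.d. with density }\pi_\Omega .
$$
For $j\le r$, the $q$th moment norm of $U^{(j)}(t)$ is at most $C/(\Omega h^r)\le C$, with $C$ free of $N$ and $A$. Only $O(1/h)$ coefficients matter, so the event $\max_l|\eta_l|>1$ has probability smaller than every power of $1/m$. Conditioning on its complement gives a symmetric process satisfying A3, and changes total variation distances negligibly. It suffices to compare the unconditioned models.

*Part 4: Expansion of the likelihoods.* Condition on $\mathbf x$ and the times. Outside an event of probability $O(h^{-1}e^{-s/3})$, each cell of a grid of mesh $h$ contains at most $2s$ visits. Each interval of length $2h$ then contains at most $6s$ visits, which we assume from now on.

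For $S\subset\{1,\dots,m\}$, put
$$
F_S(e)=\prod_{j\in S}a(t_j,\mathbf x)\Delta(e_j)\prod_{j\notin S}f_0(e_j).
$$
Let $\mathcal C$ denote convolution with the law of $\{U(t_j)\}_{j\le m}$. It is a contraction on $L_1$. By (B.3), the conditional total variation distance equals
$$
\Big\|\mathcal C\sum_{|S|\text{ odd}}F_S\Big\|_{L_1}.
$$
The ratios $F_S/F_\emptyset$ are orthogonal under $F_\emptyset$. Hence, for any family $\mathcal S$ of subsets,
$$
\Big\|\sum_{S\in\mathcal S}F_S\Big\|_{L_1}^2\le\sum_{S\in\mathcal S}\chi^{2|S|}\le(1+\chi^2)^m\le4.\tag{B.4}
$$

Order the visits of $S$ in time, and cut $S$ into clusters at gaps larger than $2h$. If $|S|$ is odd, some cluster has odd size. Let $T(S)$ be the earliest such cluster.

If $|T(S)|>N$, then $S$ contains a chain of $N+1$ visits with successive gaps at most $2h$. There are at most $m(6s)^N$ such chains. By (B.2) and (B.4), all these sets together contribute at most
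$$
\{m(6s)^N\chi^{2(N+1)}(1+\chi^2)^m\}^{1/2}\le2m^{-N/8}.\tag{B.5}
$$

*Part 5: Small odd clusters.* Fix $T$ with $|T|\le N$ odd, and let $T^+$ be the set of visits within $2h$ of a visit of $T$. If $T(S)=T$, then $S\cap T^+=T$. Consequently,
$$
\sum_{S:\,T(S)=T}F_S=\Big\{\prod_{j\in T}a(t_j,\mathbf x)\Delta(e_j)\prod_{j\in T^+\setminus T}f_0(e_j)\Big\}R_T,
$$
where $R_T$ depends only on the coordinates outside $T^+$, and $\|R_T\|_{L_1}\le2$ by the argument for (B.4).

Expand the sines. The expression in braces becomes a linear combination, with absolute coefficients summing to at most one, of the functions
$$
\exp\Big(\mathrm i\omega\sum_{j\in T}\sigma_je_j\Big)\mathcal N(e_{T^+}),\qquad\sigma\in\{-1,1\}^T.
$$
Here $\mathcal N$ is a product normal density with precision $s$ on $T$ and precision one on $T^+\setminus T$.

Fix $\sigma$. Since the $\psi_l$ sum to one,
$$
\sum_l\sum_{j\in T}\sigma_j\psi_l(t_j)=\sum_{j\in T}\sigma_j ,
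$$
and the right side is an odd integer. At most $2N$ indices $l$ contribute on the left. Thus some $l$ satisfies
$$
\omega\Big|\sum_{j\in T}\sigma_j\psi_l(t_j)\Big|\ge\frac\omega{2N}=2\Omega .
$$
The support of this $\psi_l$ contains a visit of $T$, so all visits in that support lie in $T^+$. Hence the shift by $\eta_lb$, where $b=\{\psi_l(t_j)\}_j$, does not act on $R_T$.

Convolve with $\eta_lb$ first. Lemma 1 applies with $\tau\le Ns+6s$, and the convolutions with the other coefficients are contractions. The contribution of $T$ is therefore at most $Cm^{-A^2/\{16(N+6)\}}$.

There are at most $Nm^N$ sets $T$. With (B.5), the conditional distance is at most
$$
2m^{-N/8}+CNm^{N-A^2/\{16(N+6)\}}.
$$
Choose $N>8\gamma$, and then $A$ with $A^2>16(N+6)(N+\gamma)$. The bound is $o(m^{-\gamma})$, as are the probabilities of the discarded events. $\square$

*Proof of Theorems 1 and 3.* Apply Proposition 1 with $\gamma=2/\epsilon$. The laws of the full samples are within total variation distance $nm^{-\gamma}\le1/n$. The two-point inequality gives all the terms $\delta_m^2$ in Theorem 1. The second choice in (B.1) also proves Theorem 3, because $\cos2\pi x$ is orthogonal to the linear functions on $[0,1]$.

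The other terms follow from standard submodels of $\mathcal M_0$ around $g_-$, with error density $f_0$; see Tsybakov (2009, Chap. 2) for the two-point and Assouad inequalities.

First take $U=0$. Perturb $\alpha_k$ by $d$ disjoint smooth bumps of integral zero, width $1/d$, and height $cd^{-r}$. Changing the sign of one bump gives Kullback–Leibler divergence at most $Cc^2nmd^{-2r-1}$. Assouad's inequality with $d\asymp(nm)^{1/(2r+1)}$ gives the term $(nm)^{-2r/(2r+1)}$.

Next let $\eta$ have density $\cos^2(\pi u/2)$ on $[-1,1]$. The squared Hellinger distance between $\eta$ and $\eta+z$ is at most $Cz^2$. Take $U(t)=\eta\cos2\pi t$. Adding $cn^{-1/2}\cos2\pi t$ to $\alpha_k$ is equivalent, given $\mathbf X$, to shifting $\eta$ by at most $cn^{-1/2}$. This gives the term $n^{-1}$.

Finally, take $U(t)=\eta$ and place the bumps on $\beta_k$. Changing one sign shifts $\eta$ by $O(cd^{-r})$ on an event of probability $1/d$. The squared Hellinger distance for the sample is at most $Cc^2nd^{-2r-1}$, and $d\asymp n^{1/(2r+1)}$ gives the term $n^{-2r/(2r+1)}$. $\square$

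### C. Proof of Theorem 2

We return to the notation of Section 2.2. Write $\|\cdot\|_a$ for the $a$th moment norm of a random variable.

**Lemma 2.** *Let $v_1,v_2,\dots$ be bounded and i.i.d., and let $N_0$ be an independent Poisson variable with mean $\lambda$. Let $E_l$ be the elementary symmetric polynomials of $v_1/\lambda,\dots,v_{N_0}/\lambda$. Put $\mu=\mathrm Ev_1$ and $\sigma^2=\mathrm Ev_1^2/\lambda$. If $H$ is a real entire function with $|H^{(l)}(\theta)|\le C^{l+1}$ for all $l$, then $V=\sum_lH^{(l)}(\theta)E_l$ satisfies*
$$
\mathrm EV=H(\theta+\mu),\qquad \mathrm EV^2=\sum_{l\ge0}\frac{\sigma^{2l}}{l!}\{H^{(l)}(\theta+\mu)\}^2 .
$$

*Proof.* The Poisson generating function gives
$$
\mathrm E\prod_{j\le N_0}(1+av_j/\lambda)(1+bv_j/\lambda)=\exp\{(a+b)\mu+ab\sigma^2\}.
$$
Comparing coefficients, we find $\mathrm EE_l=\mu^l/l!$ and
$$
\mathrm E(E_lE_{l'})=\sum_{j\le\min(l,l')}\frac{\sigma^{2j}}{j!}\,\frac{\mu^{l-j}}{(l-j)!}\,\frac{\mu^{l'-j}}{(l'-j)!}.
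$$
Summing the Taylor series proves both claims. The same identities for $|v_j|$ show that the sums converge absolutely. $\square$

**Proposition 2.** *Under the conditions of Theorem 2, uniformly in $t$,*
$$
\|\mathrm E\{V(t)\mid\mathbf X,U\}-Y(t)\|_2\le C(\delta_m+m^{-r}),\qquad \mathrm E\{V(t)^2\mid\mathbf X,U\}\le C .
$$

*Proof.* Put $s=mh$ and $\zeta=(hL)^{1/2}$. Then
$$
\omega^2/s=L,\qquad\omega^2/m=\zeta^2,\qquad\max(h,\omega^{-1/2},s^{-1/2})\le\zeta\le1,\qquad\omega^{-\kappa}\asymp\delta_m .
$$
Abbreviate $\Psi\{u\mid t',\mathbf X(t')\}$ to $\Psi(u\mid t')$, and put $\varpi=\Psi'(0\mid t)$. Define $\Psi_\omega$ by replacing $\phi$ with $\phi_\omega$. Given the paths, the visits are i.i.d.

*Part 1: Preliminary bounds.* Let $\partial$ be any partial derivative in $(t,\mathbf x)$ of order $0,\dots,r$. By Assumptions L and A4, the derivatives of $\partial\Psi$ in $u$ up to order $\nu$ are bounded and Lipschitz. All moments of $W$ of positive order vanish. Also, by Bernstein's inequality, differentiating a function with spectrum in $[-\omega,\omega]$ multiplies its $L_2$ or supremum norm by at most $\omega$. Hence
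$$
\|\partial\Psi_\omega^{(j)}\|_\infty\le C\omega^{(j-\kappa)_+},\qquad|\Psi_\omega(0\mid t)|\le C\omega^{-\kappa},\qquad\|\Psi_\omega'-\Psi'\|_\infty\le C/\omega,\tag{C.1}
$$
for all $j\geq0$, and
$$
\|\phi_\omega^{(j-1)}\|_\infty\le C,\qquad\|\phi_\omega^{(j)}\|_\infty\le C\omega,\qquad\|\phi_\omega^{(j+l)}\|_{L_2}\le C\omega^{l+1/2}\tag{C.2}
$$
for $1\le j\le\nu$ and $l\ge0$. The constants do not depend on $j$ or $l$. The error densities are uniformly bounded, since they are Lipschitz.

Let $\Lambda(t')=1+\sum_{j=1}^r|Y^{(j)}(t')|$, so that $\sup_{t'}\|\Lambda(t')\|_q\le C$. By a binomial tail bound, the radius of the averaging neighborhood has $q$th moment norm $O(1/\omega)$. The times are independent of the paths, so Minkowski's inequality gives, for averaging weights,
$$
\Big\|\sum_lw_l\{|t_l-t|+|Y(t_l)-Y(t)|\}\Big\|_q\le C/\omega.\tag{C.3}
$$
The interpolation nodes are at least $d/(2r)$ apart, so their weights are bounded. Moreover, $\Pr(d>2^j/m_0)\le2r\exp(-c2^j)$. Thus $\|d\|_a=O(1/m)$ for each fixed $a$.

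*Part 2: The initial estimators.* Let $\mathbf p^\top b^*$ be the best uniform approximation to $Y$ on $I_h$, with error $R$. Since $Y$ is bounded, $|b^*|\le C_1$. Taylor's theorem gives $R\le h^{r-1}\int_{I_h}|Y^{(r)}|$, so $\|R\|_q\le C/\omega$.

For the first group, put
$$
\hat S(b)=(m_0h)^{-1}\sum_l\mathbf p(t_l)\phi\{y_l-\mathbf p(t_l)^\top b\}.
$$
Let $S(b)$ be its mean given the paths, and let $\Xi=\sup_b|\hat S(b)-S(b)|$.

For a VC-subgraph class with envelope $F$, the uniform deviation of the empirical mean $\mathbb P_{m_0}$ has $q$th moment norm at most $Cm_0^{-1/2}\|(\mathbb P_{m_0}F^2)^{1/2}\|_q$, where $C$ depends only on $q$ and the VC index (van der Vaart and Wellner (1996, Theorems 2.6.7 and 2.14.1)). Write $\phi$ as a difference of two bounded monotone functions, and apply this bound coordinatewise with $F=Ch^{-1}\mathbf I_{I_h}$. It gives $\|\Xi\|_q\le Cs^{-1/2}$.

Let $D=|\tilde b-b^*|$. The change in the criterion of Step I from $b^*$ to $\tilde b$, divided by $m_0h$, is the integral of $-\hat S$ along that segment. Replacing $\hat S$ by $S$, and then $Y$ by $\mathbf p^\top b^*$, changes this integral by at most $(\Xi+CR)D$. By A1 and A5, the resulting integral is at least $cD^2$. The actual change is nonpositive, so
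$$
D\le C(\Xi+R),\qquad\|D\|_q\le Cs^{-1/2}.\tag{C.4}
$$

Let $\Gamma=h^{-1}\int\mathbf p\mathbf p^\top f_T$. For large $C_1$, its eigenvalues and $\varpi$ lie in $[1/C_1,C_1]$, so clipping does not increase the errors. Rosenthal's inequality gives $\||\hat\Gamma-\Gamma|\|_q\le Cs^{-1/2}$ in the Frobenius norm. By (C.2), it also bounds the centered part of the average defining $\hat\varpi$ by $C(\omega^2/m)^{1/2}=C\zeta$. The conditional bias of that average is controlled by (C.1), (C.3), and $|Y(t)-\tilde\theta|\le R+D$. Thus $\|\hat\varpi-\varpi\|_q\le C\zeta$.

Let $\mathcal F$ be generated by the paths and the first two groups. For a new visit $(t',y)$, define
$$
\theta^*=\tilde\theta+\mathrm E\{v(t',y)\mid\mathcal F\}=\tilde\theta+\hat\varpi^{-1}\mathbf p(t)^\top\hat\Gamma^{-1}S(\tilde b),\qquad B=Y(t)-\theta^*.
$$
The variable $B$ is bounded by a constant. Since $\Psi(u\mid t')=\varpi u+O(h|u|+u^2)$ on $I_h$,
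$$
S(\tilde b)=\varpi\Gamma(b^*-\tilde b)+O(R+hD+D^2).
$$
It follows that $|B|\le CR+CD(h+D+|\hat\varpi-\varpi|+|\hat\Gamma-\Gamma|)$. Because $s^{-1/2}\zeta=L\sqrt h/\omega$, we conclude that
$$
\|B\|_{q/2}\le C/\omega.\tag{C.5}
$$

*Part 3: The mean of $H(\theta^*)$.* Put $a_j^*=\Psi_\omega^{(j)}(B\mid t)$ and $\bar a_j=\mathrm E\{\hat a_j(\theta^*)\mid\mathcal F\}$. Both are bounded.

By (C.1) and the chain rule, the $r$th derivative of $t'\mapsto\Psi_\omega^{(j)}\{Y(t')-\theta^*\mid t'\}$ is at most $C\omega^{(j+r-\kappa)_+}\Lambda(t')^r$ in absolute value. For $j<\nu$, the interpolation error at $t$ is therefore at most
$$
C\omega^{(j+r-\kappa)_+}d^{r-1}\int_{I_d}\Lambda^r .
$$
This bound also holds when the weights are zero and $d=1$. For $j=\nu$, use (C.1) and (C.3). As $\omega\le m$, we obtain
$$
\|\bar a_j-a_j^*\|_{q/r}\le C(m^{-r}+\omega^{j-\kappa}),\qquad0\le j\le\nu.\tag{C.6}
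$$

Let $Q(z)=\sum_{j\le\nu}\bar a_j(-z)^j/j!$. Expanding $\Psi_\omega(0\mid t)$ about $B$ gives
$$
|Q(B)|\le C\omega^{-\kappa}+C|B|^\kappa+\sum_{j\le\nu}|\bar a_j-a_j^*||B|^j .
$$
By (C.5), (C.6), and Hölder's inequality, $\|Q(B)\|_2\le C(\omega^{-\kappa}+m^{-r})$.

Put $\eta=|1-\bar a_1/\hat\varpi|+|B|$. Since $|a_1^*-\varpi|\le C(|B|+1/\omega)$ and $4J=q/(2r)$, we have $\|\eta\|_{4J}\le C\zeta$.

The groups are independent given $\mathcal F$. Hence $\mathrm E\{G(\theta^*)\mid\mathcal F\}=z_J$, where (2.1) is run with $a_j=\bar a_j$. The finitely many iterates are bounded, and the mean value theorem gives
$$
|z_{l+1}-B|\le C(\eta+|z_l-B|)|z_l-B|+C|Q(B)|.
$$
Since $|B|\le\eta\le C$ and $|Q(B)|\le C$, induction yields $|z_l-B|\le C_l\{\eta^l|B|+|Q(B)|\}$. Finally, $\zeta^3\le h$ for large $m$, so $\zeta^J\le\omega^{-\nu}$. Therefore
$$
\|\mathrm E\{H(\theta^*)\mid\mathcal F\}-Y(t)\|_2=\|z_J-B\|_2\le C(\omega^{-\kappa}+m^{-r}).\tag{C.7}
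$$

*Part 4: The second moment.* In this part, norms are conditional on $\mathcal F$. For $j<\nu$ and $l\ge1$, (C.2) gives $\|\hat a_j^{(l)}(\theta^*)\|_2\le C\omega^{l-1/2}$. For $j=\nu$ and $l\geq0$, condition also on the times. The mean is at most $C\omega^{(l-1)_+}$ in absolute value, and the standard deviation is at most $C\omega^{l+1/2}(\omega/m)^{1/2}=C\zeta\omega^l$. Thus, for all $j\le\nu$,
$$
\|\hat a_j(\theta^*)\|_2\le C,\qquad\|\hat a_j^{(l)}(\theta^*)\|_2\le C\zeta\omega^l\quad(l\ge1).
$$
Leibniz's rule and the independence of the factors give
$$
\|H(\theta^*)\|_2\le C,\qquad\|H^{(l)}(\theta^*)\|_2\le C\zeta(d_0\omega)^l\quad(l\ge1).
$$

Suppose first that the Poisson group has an unlimited supply of visits. Apply Lemma 2 conditionally on $\mathcal F$ and $H$; its growth condition follows from Bernstein's inequality. Here $\tilde\theta+\mu=\theta^*$ and $\sigma^2\le C/s$. Averaging over $H$ gives
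$$
\mathrm E(V\mid\mathcal F)=\mathrm E\{H(\theta^*)\mid\mathcal F\},\qquad
\mathrm E(V^2\mid\mathcal F)\le C+C\zeta^2e^{d_0^2\omega^2\sigma^2}\le C+ChLe^{C_2L},
$$
where $C_2$ does not depend on $c_0$. Choose $c_0<1/\{C_2(2r+1)\}$. The last expression is then bounded.

Setting $V=0$ on $\{N_0>m_0\}$ does not increase its second moment. By the Cauchy–Schwarz inequality, it changes the conditional mean by $O(e^{-cm})$. The proposition now follows from (C.7) and Jensen's inequality. $\square$

*Proof of Theorem 2.* Fix $t$, and put $\varepsilon^2=n^{-1}+\delta_m^2+m^{-2r}$. The pairs $(\hat{\mathbf X}_i,V_i)$ are i.i.d. We have $|\hat{\mathbf X}-\mathbf X(t)|\le Cd^r$, with $d$ independent of the paths. The vector $\hat{\mathbf X}$ is independent of $U$, and is independent of $V$ given the paths. Since $\mathrm EU(t)=0$, Proposition 2 gives
$$
\|\mathrm E(V\mid\hat{\mathbf X})-g(t,\hat{\mathbf X})\|_2\le C\varepsilon,\qquad\mathrm{Var}(V\mid\hat{\mathbf X})\le C.\tag{C.8}
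$$

For small $c_1$, the event $Cd^r<1/(4K)$ has probability at least $1/2$. On that event, $\hat{\mathbf X}$ lies in a given grid cube of side $1/K$ whenever $\mathbf X(t)$ lies in the concentric cube of half that side. Each grid cube therefore has probability at least $cK^{-p}$.

Let $\Phi$ be a Lebesgue-orthonormal basis of the additive step functions. The least eigenvalue of $\mathrm E\Phi(\hat{\mathbf X})\Phi(\hat{\mathbf X})^\top$ is then at least some $c_2>0$, and $|\Phi|^2\le1+pK$. By the matrix Chernoff inequality (Tropp (2012)), the empirical Gram matrix has an eigenvalue below $c_2/2$ with probability at most
$$
(1+pK)\exp[-c_2n/\{8(1+pK)\}]=O(n^{-1}).
$$
Take $C_1\ge2/c_2$. The event on which $\hat g$ is set to zero then contributes $O(n^{-1})$ to the risk.

The function $g(t,\cdot)$ is within $C/K\le C\varepsilon$ of an additive step function in the supremum norm. When $\hat g$ is not set to zero, split it into the fit to $\mathrm E(V_i\mid\hat{\mathbf X}_i)$ and the fit to the centered responses. By (C.8) and the eigenvalue bound, the first fit has expected squared $L_2$ error $O(\varepsilon^2)$. Given the design, the coefficients of the second have mean zero and covariance at most $C/n$ times the identity. Hence, for every fixed orthogonal projection $\Pi$ of finite rank in $L_2[0,1]^p$,
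$$
\mathrm E\|\Pi\{\hat g(t,\cdot)-g(t,\cdot)\}\|_{L_2}^2\le C\{\varepsilon^2+\operatorname{rank}(\Pi)/n\},\tag{C.9}
$$
uniformly in $t$.

Projection onto the constants gives the bound for $\hat\alpha_0$. Next,
$$
\Pi_{k,d}\,g(t,\cdot)=\alpha_k(t)\Pi_{k,d}\beta_k,\qquad\|\beta_k-\Pi_{k,d}\beta_k\|_{L_2}\le Cd^{-r}.
$$
Since $\int\alpha_k=1$, (C.9) bounds the risk of $\hat\beta_k$ by $C(\varepsilon^2+d_2/n+d_2^{-2r})$, as required.

Finally, choose $d_1$ so large that $b_k=\Pi_{k,d_1}\beta_k$ has norm at least $1/(2M)$ throughout $\mathcal M$. The clipped ratio defining $\hat\alpha_k$ is bounded, and it is Lipschitz in a neighborhood of fixed radius of $(\alpha_k(t)b_k,b_k)$. Thus
$$
|\hat\alpha_k(t)-\alpha_k(t)|\le C\{\|\hat g_k(t)-\alpha_k(t)b_k\|_{L_2}+\|\bar g_k-b_k\|_{L_2}\}.
$$
Both terms have mean square $O(\varepsilon^2)$ by (C.9). Integrating over $t$ completes the proof. $\square$

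### D. Proof of Corollary 2

The minimax risks are nonincreasing in $m$, because visits may be discarded. If $m\le n^\epsilon$, Theorem 1 at $\lceil n^\epsilon\rceil$ therefore bounds each risk in the corollary below by $cn^{-\epsilon\kappa}$ for large $n$. As $\epsilon$ is arbitrary, this proves the claim for $m=n^{o(1)}$. It also shows that a risk $O(n^{-1})$ requires $m\ge n^{1/(2\kappa)}$ for large $n$, so Theorem 1 applies directly.

If $\nu<2r$, Corollary 1 shows that the risk is $O(n^{-1})$ exactly when $m\log m\gtrsim n^{(2r+1)/(2r\kappa)}$. This is the stated condition. If $\nu\ge2r$, then $\delta_m=O(m^{-r})$, so $m\gtrsim n^{1/(2r)}$ is sufficient by Theorem 2. It is necessary because of the term $(nm)^{-2r/(2r+1)}$ in Theorem 1. $\square$
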